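# Optimal execution in a random environment: a fundamental theorem for price manipulation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear price impact models in continuous time with random temporary impact and a random decay kernel. The temporary impact is bounded above and away from zero, the kernel is dominated by a fixed integrable function, and the filtration is arbitrary. In such a model a round trip with negative expected cost need not be an arbitrage. We prove that, up to an arbitrarily small change in the size of the temporary impact, exactly one of two alternatives holds. Either some equivalent probability measure is free of price manipulation, or some randomized round trip is an arbitrage, in the sense that its impact cost, averaged over the trader's own randomization, is never positive and sometimes negative.

For one asset with convexly decaying impact, which includes the Almgren–Chriss model with random coefficients, no randomization is needed. The same threshold then decides whether quasi-arbitrage exists and whether the execution problem of a trader averse to liquidity risk is well-posed. For two assets, randomization cannot be dropped. We compute the threshold for a linear trend with bounded noise.

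## 1. Introduction

Large orders move prices, and execution algorithms rely on a model of this effect. The usual models are linear, and combine a temporary impact with a component that is permanent (Almgren and Chriss, 2001) or decays over time (Obizhaeva and Wang, 2013). The standard consistency requirement is the absence of *price manipulation*: no round trip should have negative expected cost. Huberman and Stanzl (2004) introduced it and related it to quasi-arbitrage and market viability. It has since been studied for decay kernels (Gatheral, 2010; Alfonsi et al., 2012), cross-impact (Abi Jaber et al., 2024) and nonlinear impact (Lee, 2026).

The requirement is restrictive when liquidity changes over time (Fruth et al., 2014). Palmari, Lillo and Eisler (2024) show that the Almgren–Chriss problem can become ill-posed if permanent impact falls too quickly. They give the sufficient condition $\sqrt\gamma\,T<\pi$ for well-posedness, where $\gamma$ compares the rate of this fall with the temporary impact. Their coefficients are deterministic, although their estimates show random fluctuations around an intraday trend. Work on execution with random coefficients has mostly kept the expected-cost criterion (Barger and Lorig, 2019; Fruth et al., 2019; Ackermann et al., 2021).

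Randomness, however, changes what the criterion means. With deterministic liquidity, a manipulation of size $n$ earns a sure amount of order $n^2$ and bears price risk of order $n$. With random liquidity, the term of order $n^2$ is itself risky, and a negative expected cost may just be a risk premium. The question is then which liquidity dynamics are really inconsistent.

The closest earlier result is Theorem 2.5 of Roch (2011). In an order book model, he observes that the squared inventory acts as a position in illiquidity. He deduces that there is no arbitrage if, under some equivalent measure, the price is a local martingale and illiquidity is a local submartingale. Roch and Soner (2013) give a similar condition with resilience. These conditions are sufficient only.

The duality results we know in continuous time require costs that are convex in the strategy. Guasoni and Rásonyi (2015) treat purely temporary impact, where one random variable bounds all gains. Bank and Dolinsky (2019) impose a monotonicity condition on depth that gives convexity, and their Remark 2.5 leaves open whether duality is possible without it. For nonconvex frictions in discrete time, see Lépinette and Tran (2017). In the models considered here, costs need not be convex and gains need not be bounded.

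In this paper we prove a fundamental theorem of asset pricing for these models. Assume that the temporary impact is bounded above and away from zero, and that the kernel is dominated by an integrable function. Multiply the temporary impact by a level $c>0$. There is a threshold $c_*$, depending only on the null sets, with the following properties.

- For any number of assets, an equivalent measure without price manipulation exists when $c>c_*$. An arbitrage in randomized strategies exists when $c<c_*$ (Theorem 1).
- For one asset with convex decay, the arbitrage needs no randomization. The same threshold separates quasi-arbitrage from its absence, and ill-posed from well-posed risk-averse execution (Theorem 2).

We make no claim at $c=c_*$.

Several ingredients are borrowed. A margin in the friction is the idea behind robust no-arbitrage under transaction costs (Schachermayer, 2004; Guasoni et al., 2010). Our normalization argument descends from the proof by Kabanov and Stricker (2001) of the theorem of Dalang et al. (1990). Passing to second moments is the usual relaxation of quadratic problems (Pólik and Terlaky, 2007). Convexity of an energy in the square of its argument is classical (Beurling and Deny, 1958; Benguria et al., 1981). The main new step is Proposition 1, which derives a bound on trading activity from the absence of arbitrage alone.

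Section 2 sets up the model. Section 3 states the results, Section 4 works out examples, and Section 5 concludes. The proofs are in Appendix A, and Appendix B states two classical lemmas.

## 2. The market impact model and the Optimal Execution Problem

### 2.1. The continuous time framework

Fix a horizon $T$, a number of assets $d$, and a complete probability space $(\Omega,\mathcal F,\mathbb P)$. The trader's information is a filtration $(\mathcal F_t)$, with $\mathcal F_0$ containing the null sets. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2([0,T];\mathbb R^d)$.

A *strategy* is an adapted, absolutely continuous inventory process $\zeta$ with $\zeta_T=0$ and trading rate $v=\dot\zeta\in L^2$ almost surely. The strategies with $\zeta_0=q$ form the set $\Xi(q)$, and those in $\Xi(0)$ are *round trips*. A strategy is *bounded* if $\|v\|$ is bounded by a constant.

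At level $c>0$, trades are executed at the price
$$\tilde S_t=S_t+c\,\eta_tv_t+\int_0^tG(t,s)v_s\,ds .$$
The unaffected price $S$ is any measurable process with $\|S\|<\infty$ almost surely. The impact cost and the terminal cash are
$$\Gamma_c(\zeta)=c\langle v,\eta v\rangle+\int_0^T\!\!\int_0^t v_t^\top G(t,s)v_s\,ds\,dt,\qquad X_c(\zeta)=-\langle S,v\rangle-\Gamma_c(\zeta).$$
We also write $\Gamma_c(v)$ for $\Gamma_c(\zeta)$. A calibrated model corresponds to $c=1$.

**Assumption A.** The random $d\times d$ matrices $\eta_t$ and $G(t,s)$, $s<t$, are jointly measurable, and $\eta_t$ is symmetric. There are constants $0<\eta_-\le\eta_+$ and a deterministic $g\in L^1(0,T)$ such that
$$\eta_-I\le\eta_t\le\eta_+I,\qquad |G(t,s)|\le g(t-s).$$

Assumption A holds throughout. The coefficients need not be continuous or adapted, so liquidity may be only partly observed. The next assumption is used only where stated.

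**Assumption B (convex decay).** There is one asset. For every $\omega$ and all $t<t'$, the function $s\mapsto G(t,s)-G(t',s)$ is nonnegative and nondecreasing on $[0,t)$.

In words, impact does not grow after a trade, and over any period a recent trade loses at least as much impact as an older one.

**Example 1.** The time-varying Almgren–Chriss model has $G(t,s)=\theta_s$, so that
$$\Gamma_c(\zeta)=\int_0^T\big(c\,\eta_t\dot\zeta_t^2-\theta_t\zeta_t\dot\zeta_t\big)\,dt .$$
Assumption B holds for every process $\theta$. It still holds if we add a term $k(V_t-V_s)$, with $k$ convex and nonincreasing and $V$ a random increasing clock. Subject to Assumption A, this covers power-law decay and random resilience. The kernel $\lambda_se^{-\rho(t-s)}$ with a general bounded random $\lambda$ satisfies A, but may violate B.

### 2.2. Manipulation, arbitrage and well-posedness

**Definition 1.** A probability measure $\mathbb Q$ equivalent to $\mathbb P$ is a *pricing measure* at level $c$ if it admits no price manipulation, that is, $\mathbb E_{\mathbb Q}[\Gamma_c(\zeta)]\ge0$ for every bounded round trip $\zeta$. We write $c_{\mathbb Q}$ for the infimum of the levels at which this holds.

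**Definition 2.** An *arbitrage* at level $c$ is a round trip with $\Gamma_c(\zeta)\le0$ almost surely and $\mathbb P(\Gamma_c(\zeta)<0)>0$. A *quasi-arbitrage* is a sequence of round trips whose losses $X_c(\zeta^n)^-$ are bounded in probability while their gains $X_c(\zeta^n)^+$ are not.

Arbitrage concerns the impact cost alone, and a pricing measure need not make $S$ a martingale. Quasi-arbitrage concerns the actual cash, including price risk. It is a counterpart of the notion of Huberman and Stanzl that does not change under an equivalent measure.

A trader may also draw her rate at random. Costs are quadratic, so their average over her draw depends only on the second moment of $v$ in each market scenario $\omega$.

**Definition 3.** A *mixed strategy* is a random nonnegative trace-class operator $W$ on $L^2$ such that $\langle f,Wf\rangle$ is $\mathcal F_t$-measurable whenever $f\in L^2$ is constant on $(t,T]$. It is a *round trip* if it annihilates the constant functions. It is *bounded* if $\operatorname{tr}W$ is bounded by a constant.

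For each $\omega$ we can write $W=\sum_iv^i\otimes v^i$ with $\sum_i\|v^i\|^2=\operatorname{tr}W$. Every bounded quadratic form $\Phi$ extends by $\Phi(W)=\sum_i\Phi(v^i)$. This value is linear in $W$ and independent of the decomposition. An ordinary strategy corresponds to $W=v\otimes v$. Any mixed round trip is the second moment of a rate that is conditionally Gaussian given $\omega$.

A *mixed arbitrage* is defined as in Definition 2, with $\Gamma_c(W)$ in place of $\Gamma_c(\zeta)$.

For one asset and $q>0$, the Optimal Execution Problem is
$$\text{minimize }\ \mathbb E\big[\ell(\Gamma_c(\zeta))\big]\quad\text{over }\zeta\in\Xi(q). \tag{1}$$
The *loss function* $\ell:\mathbb R\to\mathbb R$ is convex, strictly increasing and bounded below. An example is $\ell(x)=e^{x}$. The usual penalty $\lambda\int\zeta_t^2dt$ for price risk can be included: it amounts to adding $2\lambda s$ to $G(t,s)$, which preserves both assumptions.

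**Definition 4.** Problem (1) is *well-posed* if it has a solution to which every minimizing sequence converges, uniformly on $[0,T]$ in probability. In particular the solution is unique.

## 3. Arbitrage, pricing measures and well-posedness

### 3.1. The fundamental theorem

An arbitrage at one level is an arbitrage at every lower level. We therefore set
$$c_*=\inf\{c>0:\ \text{there is no bounded mixed arbitrage at level }c\}.$$
This number depends on $\mathbb P$ only through its null sets. It is finite, because $\Gamma_c(v)\ge(c\eta_--\|g\|_1)\|v\|^2$.

**Theorem 1.** *Let Assumption A hold.*

*(a) If $c>c_*$, there is a pricing measure with bounded density $d\mathbb Q/d\mathbb P$. There is no mixed arbitrage, bounded or not. Whatever the unaffected price, there is no quasi-arbitrage.*

*(b) If $c<c_*$, there is a bounded mixed arbitrage and no pricing measure.*

*In particular, $c_*=\inf_{\mathbb Q\sim\mathbb P}c_{\mathbb Q}$.*

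No credit line or other admissibility condition is needed, and the density is bounded. In both respects the result resembles the discrete time theorem of Dalang et al. (1990). The reason is the following estimate.

**Proposition 1.** *Let Assumption A hold and let $c>c_*$.*

*(i) The only mixed round trip with $\Gamma_c(W)\le0$ almost surely is $W=0$.*

*(ii) If $\Gamma_c(W)^+$ is bounded in probability on a family of mixed round trips, then so is $\operatorname{tr}W$.*

The idea is that a burst of trading over a short period incurs a temporary cost much larger than its effect on later costs. To recover that cost afterwards, the trader would need an arbitrage.

### 3.2. One asset: existence and uniqueness of the solution

Under convex decay, a randomized inventory can be replaced by its root mean square at no extra cost in any scenario.

**Proposition 2.** *Let Assumptions A and B hold. For every mixed strategy $W$, the process*
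$$\zeta^W_t=\langle \mathbf 1_{[t,T]},W\mathbf 1_{[t,T]}\rangle^{1/2}$$
*is a strategy with $\|\dot\zeta^W\|^2\le\operatorname{tr}W$ and $\Gamma_c(\zeta^W)\le\Gamma_c(W)$ for all $c>0$. In particular, any two strategies satisfy*
$$\Gamma_c\big(\sqrt{\zeta^2+\rho^2}\,\big)\le\Gamma_c(\zeta)+\Gamma_c(\rho). \tag{2}$$

**Theorem 2.** *Let Assumptions A and B hold. Take any $q>0$, any loss function and any unaffected price.*

*(a) If $c>c_*$, there is a pricing measure, and there is neither arbitrage nor quasi-arbitrage. Problem (1) is well-posed, and its solution is strictly positive on $[0,T)$.*

*(b) If $c<c_*$, there is a bounded arbitrage without randomization, and there is a quasi-arbitrage. There is no pricing measure, and Problem (1) has no solution.*

### 3.3. Transaction-triggered price manipulation

With deterministic coefficients $c_*=c_{\mathbb P}$, since a round trip with negative expected cost has a path with negative cost. With random coefficients an intermediate regime can appear. In it the optimal sell program exists but may contain purchases. This is the transaction-triggered manipulation of Alfonsi et al. (2012), and Palmari et al. (2024) call such a problem weakly well-posed.

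**Proposition 3.** *Let Assumptions A and B hold, with $G\ge0$ and $\ell$ differentiable at $0$. If $c_*<c<c_{\mathbb P}$, then for all sufficiently small $q>0$ the solution of (1) contains purchases with positive probability.*

| Level | Arbitrage | Manipulation under $\mathbb P$ | Problem (1) |
|---|---|---|---|
| $c<c_*$ | yes | yes | no solution |
| $c_*<c<c_{\mathbb P}$ | no | yes | well-posed; small sell orders contain purchases |
| $c>c_{\mathbb P}$ | no | no | well-posed |

*Table 1: The three regimes, under the assumptions of Proposition 3.*

## 4. Examples

### 4.1. Fluctuations around an intraday trend

Suppose that permanent impact can always come close to any path in a convex set. Then the threshold reduces to deterministic problems. The hypothesis is a version of the conditional full support condition of Guasoni et al. (2008).

For a deterministic $\eta$ and a bounded deterministic function $\vartheta$, put
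$$c(\vartheta)=\sup_{\zeta}\frac{\int_0^T\vartheta\zeta\dot\zeta\,dt}{\int_0^T\eta\dot\zeta^2dt},$$
where $\zeta$ runs over nonzero deterministic round trips. Rapidly oscillating $\zeta$ show that $c(\vartheta)\ge0$.

**Proposition 4.** *Consider the one-asset Almgren–Chriss model under Assumption A, with deterministic $\eta$. Let $\mathcal K\subset L^2$ be a closed convex set of uniformly bounded functions that contains almost every path of $\theta$. Suppose that*
$$\mathbb P\Big(\int_t^T(\theta_s-\vartheta_s)^2ds<\varepsilon\ \Big|\ \mathcal F_t\Big)>0\quad\text{a.s.}$$
*for all $t<T$, $\vartheta\in\mathcal K$ and $\varepsilon>0$. Then $c_*=\inf_{\vartheta\in\mathcal K}c(\vartheta)$.*

The threshold is thus set by the least manipulable of the possible paths, however unlikely that path is.

**Example 2 (Linear trend with bounded noise).** Let $\eta$ be constant, let $(\mathcal F_t)$ be generated by a Brownian motion $B$, and let
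$$\theta_t=\theta_0-\beta t+\Delta\sin(\sigma B_t),\qquad \beta,\sigma>0,\quad \Delta\ge0.$$
By the support theorem for Brownian motion, Proposition 4 applies to the band $\mathcal K=\{\vartheta:|\vartheta_t-\theta_0+\beta t|\le\Delta\}$. Put $\gamma=\beta/(2\eta)$ and $L=\min(T,2\Delta/\beta)$. We claim that
$$c_*=\gamma\,(T-L)^2/\pi^2. \tag{3}$$

Split $[0,T]$ into a central interval of length $L$ and two outer intervals of length $(T-L)/2$, with union $O$. The band contains a continuous path $\vartheta$ that is constant on the central interval and has slope $-\beta$ on $O$. The Poincaré inequality for functions vanishing at one endpoint gives
$$\int_0^T\vartheta\zeta\dot\zeta=\frac\beta2\int_O\zeta^2\le\frac{\beta(T-L)^2}{2\pi^2}\int_0^T\dot\zeta^2 .$$
This proves the upper bound in (3).

For the lower bound we may assume $L<T$. Let $\zeta$ rise from $0$ to $1$ along a quarter sine wave, stay at $1$ on the central interval, and return symmetrically. Then $\int|\zeta\dot\zeta|=1$, so every $\vartheta\in\mathcal K$ satisfies
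$$\int_0^T\vartheta\zeta\dot\zeta\ge\frac\beta2\int_0^T\zeta^2-\Delta=\frac\beta2\int_O\zeta^2=\frac{\beta(T-L)^2}{2\pi^2}\int_0^T\dot\zeta^2 .$$
This proves (3).

At $c=1$, the model is therefore free of arbitrage and Problem (1) is well-posed if
$$\sqrt\gamma\,\Big(T-\frac{2\Delta}\beta\Big)<\pi .$$
Both properties fail under the reverse strict inequality. For $\Delta=0$ this is the condition of Palmari et al. (2024). Noise extends the admissible horizon by exactly $2\Delta/\beta$, whatever the value of $\sigma$. In contrast, $\mathbb E[\theta_t]=\theta_0-\beta t$, so manipulation under $\mathbb P$ is present whenever $\sqrt\gamma\,T>\pi$.

### 4.2. Cross-impact

**Example 3 (Randomization is needed for two assets).** Let $d=2$, $\eta_t=I$ and $G(t,s)=\theta_s$. Take $\theta_t=2I$ for $t<T/2$ and $\theta_t=2I+Y_j$ afterwards, where
$$Y_j=\begin{pmatrix}\cos\alpha_j&\sin\alpha_j\\ \sin\alpha_j&-\cos\alpha_j\end{pmatrix}-\frac12I,\qquad\alpha_j=\frac{2\pi j}3 .$$
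The index $j$ is uniform on $\{0,1,2\}$ and is revealed at time $T/2$. The filtration is trivial before then. Each $\theta_t$ is symmetric and positive definite.

For an ordinary round trip, $z=\zeta_{T/2}$ is deterministic and
$$\Gamma_c(\zeta)=c\|v\|^2+\tfrac12z^\top Y_jz .$$
If $z$ has polar angle $\varphi$, then $z^\top Y_jz=|z|^2\big(\cos(2\varphi-\alpha_j)-\tfrac12\big)$. This is nonnegative for at least one $j$. So the cost is positive in some scenario when $z\neq0$, and it is never negative when $z=0$. There is no ordinary arbitrage at any level.

Now let the trader choose one asset by a fair coin, buy one unit at constant speed until $T/2$, and sell it at constant speed. In every scenario her average cost is
$$\frac{4c}T+\frac14\operatorname{tr}Y_j=\frac{4c}T-\frac14 .$$
For $c<T/16$ this is a mixed arbitrage. By Theorem 1, every equivalent measure then admits price manipulation.

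## 5. Conclusion

For linear impact with bounded random coefficients, absence of manipulation under the physical measure is more than consistency requires. Away from the critical level, absence of mixed arbitrage is equivalent to absence of manipulation under some equivalent measure. For one asset with convex decay, this is also the condition for the absence of ordinary arbitrage and quasi-arbitrage, and for well-posed risk-averse execution.

In practice, an estimated mean impact curve that fails a deterministic test does not show that the market is inconsistent. The range of possible fluctuations also matters, as Example 2 quantifies.

The critical level, unbounded coefficients and nonlinear impact are not treated here. It would also be useful to know which cross-impact structures make randomization unnecessary.

## Appendix A. Proofs

We say *tight* for bounded in probability. *Forward combinations* of a sequence $(x_n)$ are finite convex combinations $\hat x_n$ of $x_n,x_{n+1},\dots$. They preserve limits.

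### A.1. Two preliminary lemmas

Let $K=K(\omega)$ be the symmetric part of the operator $v\mapsto\int_0^\cdot G(\cdot,s)v_s\,ds$, and put $H(v)=\langle v,Kv\rangle$. Then $\Gamma_c(v)=c\langle v,\eta v\rangle+H(v)$.

Young's convolution inequality gives $\|K\|\le\|g\|_1$. The operator $K$ is compact. Indeed, the part of the kernel where $g(t-s)\le M$ is Hilbert–Schmidt, and the rest has norm at most $\|g\mathbf 1_{\{g>M\}}\|_1$.

If $u$ is supported in an interval of length at most $h$, splitting $g$ at height $M$ gives
$$\|Ku\|\le\varpi(h)\|u\|,\qquad \varpi(h)=\inf_{M>0}\big\{M\sqrt{Th}+\|(g-M)^+\|_1\big\}. \tag{4}$$
The function $\varpi$ is deterministic and tends to $0$ as $h\to0$.

**Lemma 1 (Compactness).** *Let $(W^n)$ be mixed strategies for some complete filtration, and suppose that the trace is tight on their convex hull. Then some forward combinations $\hat W^n$ converge almost surely, in the weak operator topology, to a mixed strategy $W$ for that filtration. Almost surely,*
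$$\Phi(W)\le\liminf_n\Phi(\hat W^n)$$
*for every quadratic form $\Phi$ that is the sum of a bounded nonnegative form and a compact form.*

*Proof.* Let $\mathcal D$ be a countable dense subset of $L^2$. By Lemma 3 in Appendix B, we can choose forward combinations such that $\operatorname{tr}\hat W^n$ and all $\langle f,\hat W^nf\rangle$, $f\in\mathcal D$, converge almost surely in $[0,\infty]$. By tightness the limit of the traces is finite. Hence $\sup_n\operatorname{tr}\hat W^n<\infty$ almost surely.

By density and polarization, $\hat W^n$ converges weakly to a nonnegative operator $W$. It inherits the measurability required in Definition 3.

For a bounded operator $B\ge0$ and an orthonormal basis $(e_i)$, we have $\operatorname{tr}(BW)=\sum_i\langle B^{1/2}e_i,WB^{1/2}e_i\rangle$. Fatou's lemma gives $\operatorname{tr}(BW)\le\liminf\operatorname{tr}(B\hat W^n)$. In particular $W$ has finite trace.

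For compact $B$, finite-rank approximation and the bound on the traces give $\operatorname{tr}(B\hat W^n)\to\operatorname{tr}(BW)$. ∎

Given a grid $0=t_0<\dots<t_m=T$, define
$$N_k(v)=\int_0^{t_k}|v_t|^2dt,\qquad D_k=N_k-N_{k-1}.$$
Let $R_k$ be the orthogonal projection onto the functions that vanish on $[0,t_k]$ and have integral zero. Thus $R_m=0$.

**Lemma 2 (Splitting).** *Let $0<c_0<c$ and $a=c\eta_-/2$. There are a deterministic grid and a constant $C>0$ such that, for all $\omega$, all $1\le k\le m$ and all $v\in L^2$ with integral zero,*
$$\Gamma_{c_0}(R_kv)\le\Phi_k(v):=\Gamma_c(v)-aD_k(v)+CN_{k-1}(v). \tag{5}$$

*Proof.* Let the last grid interval have length $\tau$, and the others length at most $h$. Write $v=p+u+l+r$, where
$$p=v\mathbf 1_{[0,t_{k-1}]},\qquad u=v\mathbf 1_{(t_{k-1},t_k]},\qquad r=R_kv.$$
The remainder $l$ vanishes on $[0,t_k]$, and on $(t_k,T]$ it equals the mean of $v$ over that interval. Put $x=p+u+l$. By (4),
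$$b:=\|Kx\|\le\|g\|_1(\|p\|+\|l\|)+\varpi(t_k-t_{k-1})\|u\|.$$

Expanding the two parts of the cost gives
$$\langle v,\eta v\rangle\ge\eta_-\|u\|^2+\langle r,\eta r\rangle-2\eta_+\|l\|\|r\|,\qquad H(v)\ge H(r)-2b\|r\|-b\|x\|.$$
With $\delta=(c-c_0)\eta_-$, it follows that
$$\Gamma_c(v)-\Gamma_{c_0}(r)\ge2a\|u\|^2+\delta\|r\|^2-2(c\eta_+\|l\|+b)\|r\|-b\|x\|. \tag{6}$$

Suppose first that $k=m$, so that $l=r=0$. Fix $\tau\in(0,T)$ with $\varpi(\tau)\le a/2$. For a deterministic constant $C_1$, the right side of (6) is then at least
$$\tfrac32a\|u\|^2-C_1\|p\|\|u\|-C_1\|p\|^2 . \tag{7}$$

Suppose next that $k<m$. Since $v$ has integral zero and $T-t_k\ge\tau$,
$$\|l\|\le\big(\sqrt T\|p\|+\sqrt h\|u\|\big)/\sqrt\tau .$$
Minimizing over $\|r\|$, the right side of (6) is at least
$$2a\|u\|^2-(c\eta_+\|l\|+b)^2/\delta-b\|x\|.$$
In our bounds for $\|l\|$ and $b$, the coefficient of $\|u\|$ tends to zero with $h$. So for small $h$ we again obtain (7), after enlarging $C_1$.

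Finally, (7) is at least $a\|u\|^2-C\|p\|^2$ with $C=C_1+C_1^2/(2a)$. This is (5). ∎

Let $\mathcal A_k$ be the set of mixed round trips for the enlarged filtration $(\mathcal F_{t\vee t_k})_t$. The sets $\mathcal A_k$ increase with $k$, and $\mathcal A_0$ is the original set of mixed round trips. We use three facts about $W\in\mathcal A_k$.

1. The variables $N_j(W)$, $j\le k$, are $\mathcal F_{t_k}$-measurable. Multiplying $W$ by a nonnegative $\mathcal F_{t_k}$-measurable variable keeps it in $\mathcal A_k$.
2. We have $R_kWR_k\in\mathcal A_0$. Indeed, if $f$ is constant on $(t,T]$, then $R_kf=0$ when $t\le t_k$, and $R_kf$ is constant on $(t,T]$ when $t>t_k$.
3. Summing (5) over a decomposition of $W$ gives $\Gamma_{c_0}(R_kWR_k)\le\Phi_k(W)$.

### A.2. Proof of Proposition 1

Fix $c_0\in(c_*,c)$ and take the grid of Lemma 2.

**Part (i).** Let $W\in\mathcal A_0$ satisfy $\Gamma_c(W)\le0$. We show by backward induction on $k=m,\dots,1$ that
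$$Z_k:=aD_k(W)-CN_{k-1}(W)\le0\quad\text{a.s.}$$
Suppose that this holds for all indices above $k$. Then $\operatorname{tr}W\le(1+C/a)^mN_k(W)$. For $n\in\mathbb N$, let $A=\{Z_k>0,\ N_k(W)\le n\}$.

By facts 1 and 2, $\mathbf 1_AR_kWR_k$ is a bounded mixed round trip. By fact 3, its cost at level $c_0$ is at most $-Z_k\mathbf 1_A$. There is no bounded mixed arbitrage at level $c_0$, so $\mathbb P(A)=0$. Since $n$ is arbitrary, $Z_k\le0$.

Because $N_0=0$, these inequalities give $\operatorname{tr}W=0$.

**Part (ii).** We prove the following statement by backward induction on $k$.

> $(\mathrm H_k)$ If $\Gamma_c^+$ and $N_k$ are tight on a subset of $\mathcal A_k$, then so is the trace.

Statement $(\mathrm H_m)$ is trivial, and $(\mathrm H_0)$ is the claim.

Assume $(\mathrm H_k)$. Take a subset of $\mathcal A_{k-1}$ on which $\Gamma_c^+$ and $N_{k-1}$ are tight. By $(\mathrm H_k)$, it suffices to show that $D_k$ is tight on it.

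Suppose that it is not. Then there are $\alpha>0$ and elements $W^n$ such that $A_n=\{D_k(W^n)\ge n\}$ has probability at least $\alpha$. Define
$$U^n=\frac{\mathbf 1_{A_n}W^n}{D_k(W^n)}\in\mathcal A_k,\qquad\varepsilon_n=\frac{\Gamma_c(W^n)^++(1+C)N_{k-1}(W^n)}n .$$
Then $\varepsilon_n\to0$ in probability. Passing to a subsequence, we may assume that it does so almost surely. Since $D_k(U^n)=\mathbf 1_{A_n}$,
$$\Gamma_c(U^n)\le\varepsilon_n,\qquad N_k(U^n)\le1+\varepsilon_n,\qquad\Phi_k(U^n)\le\varepsilon_n-a\mathbf 1_{A_n}.$$

On the convex hull of $(U^n)$, both $\Gamma_c^+$ and $N_k$ are bounded by the finite variable $1+\sup_n\varepsilon_n$. By $(\mathrm H_k)$, the trace is tight on this hull.

By Lemma 3, some forward combinations of $\mathbf 1_{A_n}$ converge almost surely to a variable $\psi\in[0,1]$, and $\mathbb E[\psi]\ge\alpha$. Apply Lemma 1 to the corresponding combinations of $U^n$, and call the limit $U\in\mathcal A_k$. Since $a<c\eta_-$, the form $\Phi_k$ is the sum of a nonnegative form and the compact form $H$. Hence
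$$\Gamma_{c_0}(R_kUR_k)\le\Phi_k(U)\le-a\psi .$$
Thus $R_kUR_k\in\mathcal A_0$ is a mixed arbitrage at level $c_0$. This contradicts part (i), applied at level $c_0>c_*$. ∎

### A.3. Proof of Theorem 1

**Part (a).** Proposition 1(i) excludes mixed arbitrage. To find the pricing measure, consider
$$\mathcal C=\{F\in L^1(\mathbb P):\ F\le-\Gamma_c(W)\text{ for some mixed round trip }W\}.$$
This is a convex cone. It contains $-L^1_+$ and meets $L^1_+$ only at $0$.

We show that $\mathcal C$ is closed. Let $F_n\le-\Gamma_c(W^n)$ and $F_n\to F$ in $L^1$. Along a subsequence the convergence is almost sure. On the convex hull of $(W^n)$ we then have $\Gamma_c\le\sup_n|F_n|<\infty$. By Proposition 1(ii), the trace is tight there. Lemma 1 gives a mixed round trip $W$ with $\Gamma_c(W)\le-F$, so $F\in\mathcal C$.

Lemma 4 now gives $\mathbb Q\sim\mathbb P$ with bounded density and $\mathbb E_{\mathbb Q}[F]\le0$ on $\mathcal C$. For a bounded round trip, $-\Gamma_c(\zeta)$ is bounded and belongs to $\mathcal C$. So $\mathbb Q$ is a pricing measure.

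To exclude quasi-arbitrage, take $c_0\in(c_*,c)$ and $\delta=(c-c_0)\eta_-$. Every round trip satisfies
$$\Gamma_{c_0}(\zeta)\le-X_c(\zeta)-\langle S,v\rangle-\delta\|v\|^2\le X_c(\zeta)^-+\frac{\|S\|^2}{4\delta}.$$
If the losses are tight, Proposition 1(ii) shows that $\|v\|$ is tight. The gains are then tight, since $X_c(\zeta)\le\|S\|\|v\|+\|g\|_1\|v\|^2$.

**Part (b).** A bounded mixed arbitrage exists by the definition of $c_*$. It remains to show that a pricing measure $\mathbb Q$ would satisfy $\mathbb E_{\mathbb Q}[\Gamma_c(W)]\ge0$ for every bounded mixed round trip $W$.

Let $s_j=jT/n$. For a round trip path $\zeta$, let $L_n\zeta$ be the piecewise linear path that vanishes at $0$ and $T$ and equals $\zeta_{s_{j-1}}$ at $s_j$, for $1\le j<n$. Its rate has norm at most $\sqrt2\,\|\dot\zeta\|$. This rate converges to $\dot\zeta$ in $L^2$, as one checks for smooth $\zeta$ and extends by density.

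Write $W=\sum_i\dot\zeta^i\otimes\dot\zeta^i$ with round trip paths $\zeta^i$. By dominated convergence,
$$\mathbb E_{\mathbb Q}\Big[\sum_i\Gamma_c(L_n\zeta^i)\Big]\longrightarrow\mathbb E_{\mathbb Q}[\Gamma_c(W)].$$

The cost $\Gamma_c(L_n\zeta^i)$ is a quadratic form in the vector $x^i=(\zeta^i_{s_1},\dots,\zeta^i_{s_{n-2}})$. The sum therefore depends only on the bounded random matrix $M=\sum_ix^i(x^i)^\top$. By Definition 3, the entries of $M$ involving only times up to $s_j$ are $\mathcal F_{s_j}$-measurable.

Take the Cholesky factorization $M=\Lambda\Lambda^\top$, with a zero column at each zero pivot. The rows of $\Lambda$ attached to time $s_j$ are bounded Borel functions of those entries. Each column of $\Lambda$, used in place of $x^i$, thus defines a bounded adapted round trip.

The costs of these finitely many round trips add up to $\sum_i\Gamma_c(L_n\zeta^i)$. This sum therefore has nonnegative $\mathbb Q$-expectation, and so does $\Gamma_c(W)$. ∎

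### A.4. Proof of Proposition 2

The process $\zeta^W$ is adapted by Definition 3. Fix $\omega$ and write $W=\sum_i\dot\zeta^i\otimes\dot\zeta^i$ with $\zeta^i_T=0$. Let $z=(\zeta^i)_i$, a path in $H^1([0,T];\ell^2)$. Then $\zeta^W=|z|$, and $\big|\tfrac d{dt}|z|\big|\le|\dot z|$ almost everywhere. This proves the bound on the rate and the inequality for the temporary cost.

Regarding $H$ as a function of the inventory, it remains to prove that
$$H(|z|)\le\sum_iH(\zeta^i). \tag{8}$$

*Smooth kernels.* Suppose that $G$ is smooth on $\{0\le s\le t\le T\}$. Assumption B gives $\partial_tG\le0$ and $\partial_t\partial_sG\le0$. For a path with $\zeta_T=0$, integrating by parts in $s$ and then in $t$ gives
$$\begin{aligned}H(\zeta)={}&G(0,0)\zeta_0^2+\int_0^T\Big(\tfrac12G(t,t)\tfrac d{dt}(\zeta_t^2)+\partial_sG(t,t)\zeta_t^2\Big)dt\\&+\int_0^T\partial_tG(t,0)\,\zeta_t\zeta_0\,dt+\int_0^T\!\!\int_0^t\partial_t\partial_sG(t,s)\,\zeta_t\zeta_s\,ds\,dt .\end{aligned}$$
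The first line is linear in $\zeta^2$, so it contributes equally to both sides of (8). The second line has nonpositive coefficients, and $|z_t||z_s|\ge\sum_i\zeta^i_t\zeta^i_s$. This proves (8).

*General kernels.* Let $\chi$ be a smooth probability density with compact support in $(0,1)$. For small $\varepsilon>0$, put $\kappa=1-3\varepsilon/T$ and
$$G_\varepsilon(t,s)=\iint G\big(\kappa t+\varepsilon(2+x),\ \kappa s+\varepsilon y\big)\chi(x)\chi(y)\,dx\,dy .$$
This kernel is smooth on the closed triangle, satisfies Assumption B, and converges to $G$ in $L^1$. Hence (8) holds when $z$ is Lipschitz and has finitely many components.

A general $z$ is the $H^1$ limit of such paths $z^n$ with $z^n_T=0$. The functions $|z^n|$ are bounded in $H^1$ and converge uniformly to $|z|$, so they converge weakly in $H^1$. Since $K$ is compact, (8) passes to the limit. ∎

We record a refinement of (2). Let $z=(z_1,z_2)$ be a pair of strategies with $z_1>0$ on $[0,T)$, and let $\alpha=\arctan(z_2/z_1)$. Then $|\dot z|^2=(\tfrac d{dt}|z|)^2+|z|^2\dot\alpha^2$, and so
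$$\Gamma_c(|z|)\le\Gamma_c(z_1)+\Gamma_c(z_2)-c\eta_-\int_0^T|z|^2\dot\alpha^2dt . \tag{9}$$

### A.5. Proof of Theorem 2

Write $J(\zeta)=\mathbb E[\ell(\Gamma_c(\zeta))]$, and let $J^*$ be its infimum over $\Xi(q)$. The constant speed strategy $\phi_t=q(1-t/T)$ has bounded cost, so $J^*$ is finite.

**Part (a).** By Theorem 1, only the claims about Problem (1) need proof.

*Existence.* Let $(\zeta^n)$ be a minimizing sequence with finite values of $J$. Since $\ell$ is bounded below and grows at least linearly at $+\infty$, the variables $\Gamma_c(\zeta^n)^+$ are bounded in $L^1$.

Put $\rho^n=\zeta^n-\phi$ and fix $c_0\in(c_*,c)$. The margin $c-c_0$ absorbs the cross terms with $\phi$, so for a constant $C'$,
$$\Gamma_{c_0}(\rho^n)\le\Gamma_c(\zeta^n)+C'.$$
By Proposition 1(ii), the trace is tight on the convex hull of the operators $\dot\rho^n\otimes\dot\rho^n$. Since $\|\dot\zeta^n\|^2\le2\|\dot\rho^n\|^2+2q^2/T$, it is also tight on the convex hull of $W^n=\dot\zeta^n\otimes\dot\zeta^n$.

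Lemma 1 gives a limit $W$, which satisfies $\langle\mathbf 1,W\mathbf 1\rangle=q^2$. By Fatou's lemma and the convexity of $\ell$,
$$\mathbb E[\ell(\Gamma_c(W))]\le\liminf_n\mathbb E[\ell(\Gamma_c(\hat W^n))]\le J^*.$$
By Proposition 2, $\zeta^*=\zeta^W$ is a nonnegative solution.

*Positivity.* Put $y=\zeta^*/\phi$ on $[0,T)$. For $0<\varepsilon<1$, let
$$\zeta^\varepsilon=\big(\varepsilon\phi^2+(1-\varepsilon)(\zeta^*)^2\big)^{1/2}\in\Xi(q).$$
Inequality (9) gives
$$\Gamma_c(\zeta^\varepsilon)\le(1-\varepsilon)\Gamma_c(\zeta^*)+\varepsilon\Gamma_c(\phi)-c\eta_-\varepsilon(1-\varepsilon)I_\varepsilon,\qquad I_\varepsilon=\int_0^T\frac{\phi^2\dot y^2}{\varepsilon+y^2}\,dt .$$

Let $A$ be the event that $\zeta^*$ vanishes at some time $s<T$. On $A$, the function $y$ passes from $1$ to $0$ during $[0,s]$. By Cauchy–Schwarz,
$$I_\varepsilon\ge\frac{\phi_s^2}{s}\Big(\int_0^1\frac{dx}{\sqrt{\varepsilon+x^2}}\Big)^2\longrightarrow\infty\qquad(\varepsilon\to0).$$

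Consider the quotients $\big(\ell(\Gamma_c(\zeta^\varepsilon))-\ell(\Gamma_c(\zeta^*))\big)/\varepsilon$. By convexity they are at most $\ell(\Gamma_c(\phi))-\inf\ell$, which is bounded. On $A$ they tend to $-\infty$, because $\ell$ has a strictly positive left derivative everywhere. By optimality their expectations are nonnegative. The reverse Fatou lemma therefore forces $\mathbb P(A)=0$.

*Stability and uniqueness.* Let $(\zeta^n)$ be any minimizing sequence. Apply (9) to $z=(\zeta^*,\zeta^n)/\sqrt2$, with angle $\alpha_n$. This gives a strategy $|z|\in\Xi(q)$ with cost at most $\mu_n-P_n$, where
$$\mu_n=\tfrac12\big(\Gamma_c(\zeta^*)+\Gamma_c(\zeta^n)\big),\qquad P_n=\frac{c\eta_-}2\int_0^T(\zeta^*)^2\dot\alpha_n^2\,dt .$$
Consequently,
$$J^*\le\mathbb E[\ell(\mu_n-P_n)]\le\mathbb E[\ell(\mu_n)]\le\tfrac12\big(J^*+J(\zeta^n)\big)\longrightarrow J^*.$$

The existence proof shows that $\|\dot\zeta^n\|$ is tight, so $\mu_n$ is tight. Since $\ell$ is convex and strictly increasing, it follows that $P_n\to0$ in probability.

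Fix $t<T$. We have $\alpha_n(0)=\pi/4$ and $\min_{[0,t]}\zeta^*>0$. Hence $\alpha_n\to\pi/4$ uniformly on $[0,t]$ in probability. Thus $\zeta^n=\zeta^*\tan\alpha_n\to\zeta^*$ in the same sense.

On $[t,T]$ we have $|\zeta^n-\zeta^*|\le\sqrt{T-t}\,(\|\dot\zeta^n\|+\|\dot\zeta^*\|)$. By tightness, the convergence extends to $[0,T]$.

**Part (b).** There is no pricing measure by Theorem 1. Take $c_1\in(c,c_*)$ and a bounded mixed arbitrage at level $c_1$. Proposition 2 turns it into a bounded ordinary arbitrage $\rho$ at level $c_1$, and hence at level $c$.

With $\delta=(c_1-c)\eta_-$,
$$X_c(n\rho)\ge\delta n^2\|\dot\rho\|^2-n\|S\|\|\dot\rho\|\ge\frac\delta2n^2\|\dot\rho\|^2-\frac{\|S\|^2}{2\delta}.$$
Since $\rho\ne0$ with positive probability, $(n\rho)$ is a quasi-arbitrage.

Finally, let $\zeta\in\Xi(q)$ have $J(\zeta)<\infty$. By (2), the strategy $\sqrt{\zeta^2+\rho^2}\in\Xi(q)$ has a strictly smaller value of $J$. So (1) has no solution. ∎

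### A.6. Proof of Proposition 3

Since $c<c_{\mathbb P}$, some bounded round trip $\rho$ has $\mathbb E[\Gamma_c(\rho)]<0$. As $\ell'(0)>0$, we can fix $\varepsilon>0$ with $\mathbb E[\ell(\varepsilon\Gamma_c(\rho))]<\ell(0)$.

The cost of the constant speed strategy $\phi$ is bounded by a constant times $q^2$. By (2), $J\big(\sqrt{\phi^2+\varepsilon\rho^2}\big)<\ell(0)$ for small $q$.

A strategy without purchases has $\Gamma_c\ge0$, because $G\ge0$. Its value is at least $\ell(0)$, so it is not the solution. ∎

### A.7. Proof of Proposition 4

Let $c>c_*$, and let $\mathbb Q$ be a pricing measure. The function $\vartheta=\mathbb E_{\mathbb Q}[\theta]$ belongs to $\mathcal K$, since $\mathcal K$ is closed and convex. Testing Definition 1 on deterministic round trips gives $c(\vartheta)\le c$. Hence $\inf_{\mathcal K}c(\vartheta)\le c_*$.

Conversely, let $\vartheta\in\mathcal K$, $c>c(\vartheta)$ and $\delta=(c-c(\vartheta))\eta_-$. A round trip path that vanishes on $[0,s]$ satisfies
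$$\Gamma_c(\zeta)\ge\big(\delta-\sqrt T\,\|\theta-\vartheta\|_{L^2(s,T)}\big)\|\dot\zeta\|^2, \tag{10}$$
because $\sup|\zeta|\le\sqrt T\|\dot\zeta\|$.

Put $\varepsilon=\delta/(3\sqrt T)$. By uniform boundedness, we can choose a grid such that, almost surely, $\theta-\vartheta$ has $L^2$ norm below $\varepsilon$ on each grid interval.

Let $\zeta$ be a round trip that is not almost surely zero. Let $k$ be the first index for which $A=\{N_k(\dot\zeta)>0\}\in\mathcal F_{t_k}$ has positive probability. Then $\zeta$ vanishes on $[0,t_{k-1}]$ almost surely.

By hypothesis, the event $A\cap\{\|\theta-\vartheta\|_{L^2(t_k,T)}<\varepsilon\}$ has positive probability. On it, (10) gives $\Gamma_c(\zeta)>0$. So there is no arbitrage at level $c$, and Theorem 2(b) gives $c\ge c_*$. ∎

## Appendix B. Two classical results

**Lemma 3** (Delbaen and Schachermayer, 1994, Lemma A1.1). *Every sequence of $[0,\infty)$-valued random variables has forward combinations that converge almost surely in $[0,\infty]$.*

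By a diagonal argument, the same weights can be used for countably many such sequences at once.

**Lemma 4** (Kreps–Yan; Delbaen and Schachermayer, 2006, Theorem 5.2.2). *Let $\mathcal C\subset L^1(\mathbb P)$ be a closed convex cone with $-L^1_+\subset\mathcal C$ and $\mathcal C\cap L^1_+=\{0\}$. Then there is a probability measure $\mathbb Q\sim\mathbb P$ with bounded density such that $\mathbb E_{\mathbb Q}[F]\le0$ for all $F\in\mathcal C$.*
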